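\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Asynchronous Birkhoff--von Neumann Decomposition: Nearly Tight Worst-Case Setup Overhead for All-to-All GPU Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-tier GPU cluster with $n$ servers, fast intra-server links let each server pool its $m$ network interface cards (NICs). An all-to-all exchange can then finish at the server-level bandwidth bound, provided that a NIC can change its partner at no cost. We ask how far above this bound the completion time must be when every new connection needs $\delta$ slots of setup. We assume that intra-server forwarding is free and that each packet crosses a nonblocking inter-server crossbar once.

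When a setup does not interrupt other connections, we show that the worst-case overhead is $\delta(1+n^2/m^2)$, up to factors polylogarithmic in $n$ and in the traffic volume. Pooling therefore gives a gain that is quadratic in the number of NICs. Schedules that match whole servers, such as the hierarchical Birkhoff--von Neumann decomposition, have worst-case overhead $\Theta(\delta n^2)$. Synchronized schedules and rail-aligned schedules have worst-case overhead $\delta(1+n^2/m)$, up to a logarithmic factor. The upper bound comes from a new exact matrix decomposition, computable in expected polynomial time. Its polylogarithmic factor is large, so the result is asymptotic. Combined with dynamic frame sizing, the decomposition gives bounded mean frame length under all admissible Poisson arrivals.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Mixture-of-experts models exchange data among all GPUs of a cluster many times per training step, and the traffic matrix changes from one exchange to the next. The clusters that run them have two tiers. Each of $n$ servers holds $m$ GPUs and $m$ network interface cards (NICs), and the links inside a server are much faster than the links between servers.

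The fast tier lets a packet leave and enter a server through any NIC. FAST \cite{fast} and the hierarchical Birkhoff--von Neumann (BvN) decomposition of Wu, Chang, Lee and Chao \cite{wu} use this freedom to reduce the problem to an $n\times n$ server-level matrix. They decompose that matrix into matchings of servers \cite{birkhoff,vonneumann}. Up to rounding, the resulting schedule takes $\Delta/m$ slots, where $\Delta$ is the largest number of packets that a server sends or receives. No schedule is faster.

This guarantee assumes that a NIC changes its partner instantly. An optical circuit switch, as proposed for training clusters in \cite{chronos}, needs time to establish a circuit. A transfer over a packet network has a startup time that plays a similar role. If each new connection costs $\delta$ slots, then a decomposition should be judged by its \emph{overhead}, the amount by which its completion time exceeds the bandwidth bound. We ask how small the two-tier structure allows this overhead to be.

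Earlier work gives several partial answers. A BvN decomposition has at most $n^2-2n+2$ stages, which is the bound used in \cite{fast}, and so its overhead is $O(\delta n^2)$. Quantizing the matrix reduces the number of stages \cite{towles,li}, but the resulting overhead bound grows like the square root of the traffic volume. Greedy rules that never interrupt a transfer are within a constant factor of optimal, for one port per node \cite{sunflow} and for several \cite{coffman}. That factor multiplies the bandwidth term. Recent work optimizes reconfigurations for particular collectives \cite{zhou,han}. Closest to our setting are schedulers that spread a matrix over parallel switches \cite{less,liang}. Cutting a BvN schedule into $m$ equal parts, as in McNaughton's rule \cite{mcnaughton}, and running the parts side by side gives overhead $O(\delta(1+n^2/m))$. Among bounds that grow at most polylogarithmically with the volume, this is the best one known to us.

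In this paper, we show that a second factor of $m$ is available, and that no more is. The gain comes from re-pairing. Suppose that $m$ senders and $m$ receivers each set one NIC aside for small transfers. By exchanging partners among themselves, these NICs can serve $m^2$ server pairs while every other circuit in the cluster stays in place. The difficulty is to arrange this for an arbitrary matrix with no loss of bandwidth. Every NIC of every bottleneck server must be in use at all times, so an approximate decomposition is not enough.

Our contributions are as follows.
\begin{enumerate}
\item We prove an \emph{asynchronous} BvN decomposition theorem. It meets the bandwidth bound exactly and uses $m+n^2/m$ setups at every server, up to polylogarithmic factors. The resulting overhead is $\delta(1+n^2/m^2)$, up to the same factors.
\item The main tool is a sampling theorem for doubly stochastic matrices. It moves all small entries into a few rows and columns, keeps the row and column sums exactly equal, and controls how much any entry grows.
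\item We combine the decomposition with dynamic frame sizing (DFS) and bound the mean frame length under admissible Poisson arrivals, with setup times included.
\item We prove the matching lower bounds in Table~\ref{tab:main}. They show that the quadratic gain needs both unsynchronized setups and circuits between NICs of different indices.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Worst-case overhead, up to constant factors. The bandwidth bound is $T^*$ slots. The lower bounds hold for $n\ge5$ and use a matrix with $T^*=\Theta(\delta n^5)$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Schedules & Lower bound & Upper bound\\
\hline
Server-matched & $\delta n^2$ & $\delta n^2$\\
Synchronized & $\delta(1+\frac{n^2}{m})$ & $\delta(1+\frac{n^2}{m})\log 2T^*$\\
Rail-aligned & $\delta(1+\frac{n^2}{m})$ & $\delta(1+\frac{n^2}{m})$\\
Unrestricted & $\delta(1+\frac{n^2}{m^2})$ & $\delta(1+\frac{n^2}{m^2}\log^{46}n)\log 2T^*$\\
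\hline
\end{tabular}
\end{table}

We have not optimized the exponent $46$. The main theorem settles the polynomial dependence on $n$ and $m$, and we do not claim that its construction is competitive at present cluster sizes.

The proof borrows several ideas. Recursive removal of sparse cuts is from \cite{kvv}, and the accounting for weakly connected edges is from \cite{bk}. Random rounding along cycles is from \cite{gandhi}. The use of short cycles or spare dimensions to obtain concentration follows \cite{chu,bansal}. Describing a large set by a small sample goes back to \cite{kw}. We also use R\"acke's tree theorem \cite{racke,hhr}.

Section~\ref{sec:model} gives the model and states the main result. Section~\ref{sec:async} develops the decomposition, and Section~\ref{sec:sample} proves the sampling theorem. Section~\ref{sec:dfs} treats stochastic arrivals. Section~\ref{sec:lower} proves the lower bounds and compares the four classes of schedules. Section~\ref{sec:conclusion} concludes.

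\section{System Model}
\label{sec:model}

\subsection{Two-Tier Fabric and Server-Level Traffic}

We use the slotted model of \cite{wu}. There are $n\ge2$ servers with $m$ NICs each, and a nonblocking $mn\times mn$ crossbar joins the NICs. In one slot, a NIC can send one packet and receive one packet. Moving packets inside a server takes no time. Each packet crosses the crossbar once, from its source server to its destination server.

The demand is thus a nonzero $n\times n$ matrix $W$ of nonnegative integers with zero diagonal. A \emph{line} of a matrix is a row or a column. Let $\Delta$ be the largest line sum of $W$. Every schedule needs at least
\begin{equation}
T^*\triangleq\lceil \Delta/m\rceil
\end{equation}
slots. We call $T^*$ the \emph{bandwidth bound}.

\subsection{Circuits and Setup Overhead}

Fix an integer $\delta\ge1$. A \emph{circuit} reserves the sending side of one NIC and the receiving side of another for an interval of slots. It carries nothing in its first $\delta$ slots, and at most one packet per slot afterwards. Reservations of the same side of a NIC may not overlap. A \emph{schedule} is a set of circuits that delivers $W$. If it finishes in $T^*+H$ slots, then $H$ is its \emph{overhead}.

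\begin{definition}[Restricted schedules]
A schedule is \emph{server-matched} if, in every slot, each server sends to at most one server and receives from at most one server. It is \emph{synchronized} if time is divided into stages and every circuit occupies exactly one stage. It is \emph{rail-aligned} if every circuit joins two NICs that have the same index within their servers.
\end{definition}

The hierarchical decomposition of \cite{wu} is server-matched. The inter-server schedule of FAST has all three properties. Rail-aligned schedules are those available when the crossbar is replaced by $m$ parallel $n\times n$ switches.

\begin{theorem}
\label{thm:main}
For all $n$, $m$, $\delta$ and $W$ as above, there is a schedule with overhead
\[
O\!\left(\delta\Big(1+\frac{n^2}{m^2}\log^{46}n\Big)\log(2T^*)\right).
\]
It can be found in expected time polynomial in $n$, $m$ and the input length.
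\end{theorem}

\section{Asynchronous Birkhoff--von Neumann Decomposition}
\label{sec:async}

\subsection{Preliminaries}

As in \cite{wu}, a nonnegative matrix is \emph{doubly stochastic with scale} $s$ if all its line sums equal $s$. Inequalities between matrices are entrywise. We identify a matrix with a weighted bipartite graph whose vertices are the $2n$ lines and whose edges are the nonzero entries. Edges are directed from rows to columns when we speak of flows. For a vertex set $A$, let $\partial A$ be the set of edges with exactly one end in $A$. The value of a vector on a set is the sum of its coordinates in that set.

Let $\xi$ be a vector on the vertices of a graph, with total zero. A real vector $g$ on the edges \emph{routes} $\xi$ if the net outflow at each vertex $v$ is $\xi_v$. In the graph of a matrix, adding $g$ changes the sum of row $v$ by $\xi_v$ and the sum of column $v$ by $-\xi_v$.

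\begin{proposition}[Classical facts; see \cite{schrijver}]
\label{prop:classic}
\mbox{}
\begin{enumerate}
\item[(a)] A doubly stochastic matrix with scale $s$ is a nonnegative combination of at most $n^2$ permutation matrices, with coefficients summing to $s$. For an integer matrix, the coefficients can be taken to be integers.
\item[(b)] A bipartite multigraph of maximum degree $R$ is a union of $R$ edge-disjoint matchings.
\item[(c)] If a real flow has an integer net outflow at every vertex, then its arc values can be rounded up or down to integers without changing any net outflow.
\item[(d)] Given edge capacities $c$, a vector $\xi$ with total zero is routed by some $g$ with $|g|\le c$ if and only if $|\xi(A)|\le c(\partial A)$ for every vertex set $A$.
\end{enumerate}
\end{proposition}

We need the single-commodity case of R\"acke's theorem. A family of sets is \emph{laminar} if any two members are disjoint or nested.

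\begin{proposition}[\cite{racke,hhr}]
\label{prop:racke}
There is an absolute constant $C$ with the following property. Every connected graph on $N\ge2$ vertices with capacities $c$ has a laminar family $\mathcal L$ of nonempty proper vertex subsets, including all singletons, such that any $\xi$ with total zero and
\[
|\xi(A)|\le c(\partial A)\qquad\forall A\in\mathcal L
\]
is routed by some $g$ with $|g|\le C(\log_2 N)^3\,c$. Such a family can be computed in polynomial time.
\end{proposition}

The next observation is how we use the fact that $m$ is large. From a matrix with scale $m$, we can afford to discard any set of entries whose total is a small fraction of $m$.

\begin{lemma}
\label{lem:drop}
Let $Z$ be doubly stochastic with scale $s$. Let $0\le E\le Z$, and suppose that the entries of $E$ sum to $\mu\le s$. Then some doubly stochastic matrix $Z^\circ\le Z-E$ has scale at least $s-\mu$.
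\end{lemma}

\bproof
Write $Z$ as in Proposition~\ref{prop:classic}(a). For each entry $e$ in turn, lower the coefficients of the permutations through $e$ until their sum is at most $Z_e-E_e$. This lowers the total of all coefficients by at most $E_e$.
\eproof

Throughout, $C_0$ is a sufficiently large absolute constant, and
\begin{equation}
\label{eq:param}
L\triangleq\lceil C_0\log_2 4n\rceil,\quad
\rho\triangleq\Big\lceil \frac{nL^{23}}{m}\Big\rceil,\quad
K\triangleq16\rho^2 .
\end{equation}
Thus $K=O(1+(n/m)^2\log^{46}n)$.

\subsection{The Theory of Asynchronous Decomposition}

Consider a sequence $Y(1),\ldots,Y(T)$ of integer doubly stochastic matrices with scale $m$, and put $Y(0)=0$. The entry $Y_{ij}(t)$ is the number of circuits from server $i$ to server $j$ in slot $t$. The \emph{number of setups} of a line is
\[
\sum_{t=1}^{T}\ \sum_{e\text{ in the line}}\max\{0,\,Y_e(t)-Y_e(t-1)\}.
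\]

\begin{theorem}
\label{thm:async}
Every integer doubly stochastic matrix $X$ with scale $mT$, where $T$ is a positive integer, can be written as
\[
X=\sum_{t=1}^{T}Y(t),
\]
where each $Y(t)$ is an integer doubly stochastic matrix with scale $m$, and every line has at most
\begin{equation}
\label{eq:R}
R\triangleq m(2K\ln T+1)+n\log_2(2T)
\end{equation}
setups.
\end{theorem}

We build the sequence in \emph{epochs}. Let $X$ and $T$ denote the remaining matrix and the remaining number of slots, and let $Z=X/T$. If $T<K$, the next epoch is a single slot. Its matrix is the sum of $m$ permutation matrices from an integer decomposition of $X$.

If $T\ge K$, the next epoch has $\tau$ slots, where $\tau$ is the largest power of two with $\tau\le T/K$. We classify the nonzero entries as follows.
\begin{itemize}
\item An entry $e$ is in \emph{class} $j$ if $2^j\le X_e<2^{j+1}$.
\item It is \emph{heavy} if $X_e\ge\tau$, and \emph{light} otherwise.
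\item It is \emph{tiny} if $Z_e<m/(32n^2)$.
\end{itemize}
Each class is entirely heavy or entirely light, and light entries satisfy $Z_e<1/K$. Since $Z_e\le m$, the entries that are not tiny lie in at most $L$ classes.

A heavy entry can keep a circuit busy for the whole epoch. A light entry cannot, so the NICs that serve light entries will have to exchange partners. The following theorem, proved in Section~\ref{sec:sample}, confines this activity to a few lines.

\begin{theorem}
\label{thm:sample}
Suppose that $T\ge K$. There is a doubly stochastic matrix $Z'\le2\rho^2Z$, with scale between $3m/4$ and $m$, that vanishes on the tiny entries and in which at most $m/L^5$ lines contain a nonzero light entry.
\end{theorem}

We now prove Theorem~\ref{thm:async}. Steps 1 to 4 construct an epoch with $T\ge K$.

\step{Step 1: Make every light class well connected.}
Start with $Z'$. For each light class, consider the graph formed by its nonzero entries, weighted by their current values. Suppose that a connected component of such a graph has a cut of weight less than $L^3$. Delete the edges of that cut, and restore equal line sums by Lemma~\ref{lem:drop}. Repeat while this is possible.

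Regard each of these graphs as a graph on the at most $m/L^5$ lines given by Theorem~\ref{thm:sample}. A deletion increases the number of components of one graph and decreases it for none. There are therefore at most $L\cdot m/L^5$ deletions, and the scale falls by at most $m/L\le m/4$. Multiply the result by a factor in $[1,2]$ to return to scale $m$. We obtain a matrix $Z''$ with
\begin{equation}
\label{eq:Zpp}
Z''\le4\rho^2Z=\frac{K}{4T}X\le\frac{X}{4\tau},
\end{equation}
in which every cut of every component of a light class has weight at least $L^3$.

\step{Step 2: Round the line sums of each class.}
View $Z''$ as a flow with supply $m$ at each row and demand $m$ at each column. Take a component of a light class that has at least one edge. Let $b_v$ be the net outflow at line $v$ along the edges of this component. Let $\mathcal L$ be the family of Proposition~\ref{prop:racke} for the component, with capacities $Z''$.

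Replace the component by the rooted tree of $\mathcal L$. The leaves of the tree are the lines themselves, and its other nodes are new. The arc from a set $A\in\mathcal L$ to its parent carries the possibly negative flow $b(A)$. Flow is conserved at the new nodes, and the net outflow at each line is unchanged.

Make this replacement for all components of all light classes, and round the resulting flow by Proposition~\ref{prop:classic}(c). On the heavy entries this gives a nonnegative integer matrix $Y$. Since $\lceil x/4\rceil\le x$ for $x\ge1$, it follows from \eqref{eq:Zpp} that
\begin{equation}
\label{eq:heavy}
\tau Y\le X .
\end{equation}
On the leaf arcs of each tree, the rounding gives an integer vector $b'$. The vector $\xi=b'-b$ has total zero, and $|\xi(A)|<1$ for all $A\in\mathcal L$.

\step{Step 3: Absorb the rounding errors.}
By Step 1, $L^3|\xi(A)|$ is at most the weight of the cut $\partial A$ in the component, for every $A\in\mathcal L$. Since $C(\log_2 2n)^3\le L^3$, Proposition~\ref{prop:racke} shows that $\xi$ is routed within the component by some $g$ with $|g|\le Z''$. Add $g$ to the entries of the component.

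For each light class $j$ we obtain a matrix $F_j$, supported on that class, whose line sums are integers. By \eqref{eq:Zpp}, its entries satisfy
\begin{equation}
\label{eq:light}
0\le (F_j)_e\le\frac{X_e}{2\tau}\le\frac{2^j}{\tau}.
\end{equation}
Moreover, $Y+\sum_jF_j$ is doubly stochastic with scale $m$.

\step{Step 4: Rotate each class on its own clock.}
Fix a light class $j$ with $F_j\ne0$. Put $q=\tau/2^j$, and let $k_v$ be the sum of line $v$ in $F_j$. By \eqref{eq:light}, the entries of $qF_j$ lie in $[0,1]$. Round $qF_j$ to a binary matrix with the same line sums $qk_v$.

Split each vertex $v$ of this graph into $k_v$ vertices of degree $q$. By Proposition~\ref{prop:classic}(b), the split graph is a union of $q$ perfect matchings. These give $q$ binary matrices with disjoint supports in class $j$, each with line sums $k_v$. Use them one after another, each for $2^j$ slots.

In each slot of the epoch, let $Y(t)$ be the sum of $Y$ and the current matrix of every light class. All its line sums equal $m$. A light entry of class $j$ receives either nothing or one run of $2^j\le X_e$ slots. Together with \eqref{eq:heavy}, this shows that the remainder is a nonnegative integer matrix with all line sums $m(T-\tau)$.

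\step{Step 5: Count the setups.}
Every epoch, including a single-slot epoch, uses at least a fraction $1/(2K)$ of the remaining slots. For the original $T$, there are thus at most $2K\ln T+1$ epochs. Apart from the runs of light entries, an epoch contributes at most $m$ setups to each line.

A run of a light entry contributes at most one setup to each of its two lines. It removes the leading binary digit of an entry that is smaller than $T$. Entries never increase, so each entry has at most $\log_2(2T)$ such runs over all epochs. A line has $n$ entries, which gives \eqref{eq:R}. This proves Theorem~\ref{thm:async}.

\subsection{Using the Decomposition for the Two-Tier Fabric}
\label{sec:using}

We first deduce the main result and then give an example.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Add dummy packets to $W$ until all line sums equal $mT^*$, and apply Theorem~\ref{thm:async}. At each slot boundary, release circuits on the entries of $Y(t)$ that decrease, and open circuits on the entries that increase. The line sums are constant and the crossbar is nonblocking, so the released NICs suffice for the new circuits. Circuits on the diagonal carry only dummy packets and can be omitted.

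Each circuit loses at most $\delta$ packets to its setup time. Form a bipartite multigraph with one edge for each circuit. Its maximum degree is at most $R$, so it is a union of at most $R$ matchings. After slot $T^*$, serve these matchings $m$ at a time, in rounds of $2\delta$ slots. This delivers all the lost packets. The overhead is at most
\begin{equation}
\label{eq:overhead}
2\delta\Big\lceil\frac{R}{m}\Big\rceil
\le2\delta\Big(2K\ln T^*+2+\frac nm\log_2(2T^*)\Big).
\end{equation}
Since $n/m\le K$, the stated bound follows.

There are polynomially many epochs. In Step 4 we have $q\le n$, because $qk_v$ is a line sum of a binary matrix. Each step therefore takes polynomial time, and Section~\ref{sec:sample} constructs $Z'$ in expected polynomial time.
\eproof

\noindent{\bf Example.}
Let $k\ge2$ and $u\ge1$ be integers. Take rows $s,a_1,\ldots,a_k,r_1,\ldots,r_k$ and columns $z,c_1,\ldots,c_k,b_1,\ldots,b_k$. For all $i$ and $j$, set
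\begin{equation}
\label{eq:example}
\begin{aligned}
W(s,c_i)=W(r_j,z)&=muk,\\
W(a_i,c_i)=W(r_j,b_j)&=mu(k^2-k),\\
W(a_i,b_j)&=mu,
\end{aligned}
\end{equation}
and let all other entries be zero. The servers are the pairs $(s,z)$, $(a_i,c_{i+1})$ and $(r_j,b_{j+1})$, with indices modulo $k$. No server sends to itself, and $T^*=uk^2$.

Suppose that $m$ divides $k$, and divide $\{1,\ldots,k\}$ into blocks of size $m$. For every ordered pair of blocks $(I,J)$, use an epoch of $m^2u$ slots. During the epoch, hold the following circuits fixed:
\begin{itemize}
\item one circuit $s\to c_i$ for each $i\in I$, and one circuit $r_j\to z$ for each $j\in J$;
\item $m-1$ circuits $a_i\to c_i$ if $i\in I$, and $m$ such circuits otherwise;
\item $m-1$ circuits $r_j\to b_j$ if $j\in J$, and $m$ such circuits otherwise.
\end{itemize}
One NIC remains at each $a_i$ with $i\in I$ and at each $b_j$ with $j\in J$. These NICs run through the $m$ cyclic shifts between $I$ and $J$, for $mu$ slots each. The epochs sum to $W$, and no line has more than $k^2/m+k$ setups.

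\section{Concentrating the Light Traffic on Few Servers}
\label{sec:sample}

In this section, we prove Theorem~\ref{thm:sample}.

\subsection{The Objective of Sampling}

If $\rho=1$, then $2n\le m/L^5$. The tiny entries have total at most $m/32$, and it suffices to remove them by Lemma~\ref{lem:drop}. From now on we assume that $\rho\ge2$.

We would like to select each line with probability $1/\rho$, keep a light entry only if both of its lines are selected, and multiply it by $\rho^2$. Independent selection does not work. Equal line sums may force two distant lines to be selected together, and the total error may far exceed the allowance of Lemma~\ref{lem:drop}.

We therefore replace the dense parts of the matrix by hubs and sample in a way that conserves flow exactly. We then show that each hub can be turned back into entries between the selected lines.

\subsection{Expanding Pieces}

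Give an entry $e$ of class $j$ the weight $w_e=X_e/2^{j+1}\in[\frac12,1)$. A \emph{piece} is a bipartite graph whose edges are entries of one class and whose vertices, called \emph{terminals}, are copies of lines. Each edge joins a copy of its row to a copy of its column. Different pieces have different terminals.

In a piece, write $w_{xy}$ for the weight between terminals $x$ and $y$, which is zero if they are not adjacent. Write $w(x,A)=\sum_{y\in A}w_{xy}$, and let $d_x$ be the weighted degree of $x$.

\begin{lemma}
\label{lem:pieces}
The entries that are not tiny can be partitioned into pieces and at most $n\rho L^{17}$ \emph{leftover} entries, so that the following hold.
\begin{enumerate}
\item There are at most $nL^2$ terminals and at most $n/\rho$ pieces.
\item Each piece has a terminal set $V$ with $|V|\le4n$, and a parameter $D\ge\rho L^{16}$, such that $d_x\le D$ for all $x$ and
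\begin{equation}
\label{eq:expand}
w(\partial A)\ge\frac DL\min\{|A|,|V\setminus A|\}\qquad\forall A\subseteq V.
\end{equation}
\end{enumerate}
\end{lemma}

\bproof
Treat each class separately. Suppose that $h>n\rho L^{16}$ of its entries are still unassigned, and put $D=\lceil h/n\rceil$. Split each line into as few terminals as possible, with at most $D$ of these entries at each. This creates at most $2n+2h/D\le4n$ terminals.

Start with all of them in one part. Whenever a part violates \eqref{eq:expand}, divide it along a violating cut and charge the cut to the smaller side. A terminal is on the smaller side at most $\log_2 4n$ times. Since weights are at least $1/2$, the number of cut edges is at most
\[
2\cdot\frac DL\cdot4n\log_2 4n\le\frac h2 .
\]
The final parts with more than one terminal become pieces. Repeat with the cut edges.

Each class takes at most $\log_2 n+1$ rounds and leaves at most $n\rho L^{16}$ entries. This gives the bounds on leftover entries and terminals. By \eqref{eq:expand}, $d_x\ge D/L$, so every piece has at least $D/L\ge\rho L^{15}$ terminals. The bound on the number of pieces follows.
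\eproof

\subsection{Local Cycle Operations}

Build a network whose vertices are the $2n$ lines and one \emph{hub} for each piece. It has two kinds of arcs.

\subsubsection{Ordinary arcs}
Each leftover or tiny entry $e$ gives an arc from its row to its column, with initial flow $Z_e$. The upper bound on this flow is $\rho^2Z_e$ for a leftover entry. There is no upper bound for a tiny entry.

\subsubsection{Terminal arcs}
Each terminal $x$ gives an arc from its row to its hub, or from its hub to its column. Its initial flow $r_x$ is the sum of $Z_e$ over the edges at $x$. We write its current flow as $U_xr_x$ and impose the bound $U_x\le\rho$.

\smallskip
All lower bounds are zero. The initial flow has supply $m$ at each row and demand $m$ at each column, and it is conserved at each hub.

An arc is \emph{free} if its flow is strictly between its bounds, and \emph{full} if its flow is at its upper bound. A \emph{cluster} is a connected component of the graph formed by the lines and the free ordinary arcs. The free terminal arcs form a bipartite multigraph between clusters and hubs. We repeat the following operation while this multigraph has a cycle of length at most $L$.

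\begin{quote}
Extend the cycle, by paths inside its clusters, to an undirected cycle of free arcs. Push flow around it, in one of the two directions, until some arc reaches a bound. Choose the direction at random so that the expected change is zero.
\end{quote}

Each operation preserves all net outflows and reduces the number of free arcs, so the process stops. The flow on every arc is a martingale. In what follows, $U$ denotes the final vector of multipliers, and
\[
\varepsilon\triangleq L^{-3},\qquad \sigma\triangleq4\rho L^5 .
\]

\begin{lemma}
\label{lem:few}
With probability at least $3/4$, at most $m/L^5$ terminals of light pieces have $U_x>0$.
\end{lemma}

\bproof
Let $\Phi$ be the final number of full arcs. By the martingale property, a terminal arc is full with probability at most $1/\rho$, and a leftover arc with probability at most $1/\rho^2$. Hence $\E[\Phi]\le2nL^{17}/\rho$. With probability at least $3/4$, we have $\Phi\le8nL^{17}/\rho$. It remains to count the free terminal arcs.

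First consider the clusters with at least two free terminal arcs. Pair these arcs within each cluster, leaving at most one unpaired. Regard each pair as an edge, possibly a loop, on the $P\le n/\rho$ hubs. A multigraph with $P$ vertices and more than $2P$ edges has a subgraph of minimum degree at least three, and hence a cycle of length at most $2\log_2P+2$. Such a cycle would yield a cycle of length at most $L$ between clusters and hubs, and the process would not have stopped. So there are at most $2P$ pairs, and these clusters have at most $6P$ free terminal arcs.

Next consider a cluster with exactly one free terminal arc $x$, belonging to a light piece. The flow on this arc satisfies
\[
0<U_xr_x\le\frac{\rho n}{K}=\frac{n}{16\rho}<m .
\]
The net outflow of the cluster is a multiple of $m$, so another arc across its boundary has nonzero flow. That arc is not free, so it is full. There are thus at most $2\Phi$ such clusters.

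In total, at most $3\Phi+6P\le nL^{18}/\rho\le m/L^5$ terminals of light pieces have $U_x>0$.
\eproof

The multipliers are dependent. They are still concentrated, because each operation changes at most $L$ of them.

\begin{lemma}
\label{lem:conc}
Fix a function $\phi$ from the terminals to $[0,1]$ and a number $q\ge1$. With probability at least $1-2e^{-qL}$,
\begin{equation}
\label{eq:conc}
\Big|\sum_x\phi_x(U_x-1)\Big|\le\varepsilon\sum_x\phi_x+q\sigma .
\end{equation}
\end{lemma}

\bproof
During the process, let $y_x\in[0,1]$ be the current multiplier of $x$ divided by $\rho$. Put $\alpha=\varepsilon/(4L)$, fix a sign, and define
\[
\Psi=\alpha\sum_x\phi_x\big(\pm y_x+\varepsilon y_x(1-y_x)\big).
\]
If an operation adds $t_x$ to $y_x$, then $\Psi$ changes by $\Gamma_1-\Gamma_2$, where
\begin{align*}
\Gamma_1&=\alpha\sum_x\phi_x\big(\pm1+\varepsilon(1-2y_x)\big)t_x,\\
\Gamma_2&=\alpha\varepsilon\sum_x\phi_xt_x^2 .
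\end{align*}
The conditional mean of $\Gamma_1$ is zero. At most $L$ of the $t_x$ are nonzero, so $|\Gamma_1|\le2\alpha L\le1/2$. The Cauchy--Schwarz inequality gives
\[
\Gamma_1^2\le4\alpha^2L\sum_x\phi_x^2t_x^2\le\Gamma_2 .
\]
Hence $e^{\Gamma_1-\Gamma_2}\le e^{\Gamma_1-\Gamma_1^2}\le1+\Gamma_1$, and $e^\Psi$ is a supermartingale. The total change of $\Psi$ is at least
\[
\frac\alpha\rho\Big(\pm\sum_x\phi_x(U_x-1)-\varepsilon\sum_x\phi_x\Big).
\]
Since $\alpha\sigma/\rho=L$, Markov's inequality for the two signs proves the claim.
\eproof

\subsection{Rebuilding the Pieces}

In each piece, define the sampled weights $G_{xy}=U_xU_yw_{xy}$, and put $\hat d_x=\sum_yw_{xy}U_y$. We show that $G$ still expands. A cut of $G$ is quadratic in $U$, whereas Lemma~\ref{lem:conc} controls only linear functions. To close this gap, we describe each cut by a small set of terminals.

\begin{lemma}
\label{lem:expand}
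With probability at least $3/4$, every piece satisfies
\begin{equation}
\label{eq:degree}
|\hat d_x-d_x|\le2\varepsilon D\qquad\forall x\in V,
\end{equation}
and, for every $A\subseteq V$ with $U(A)\le U(V)/2$,
\begin{equation}
\label{eq:Gcut}
G(\partial A)\ge2\varepsilon D\,U(A).
\end{equation}
\end{lemma}

\bproof
The constants in $O(\cdot)$ in this proof do not depend on $C_0$.

\step{Step 1: Fix a family of tests.}
For each piece, put $\gamma=D/L^7\ge\rho L^9$. For $Q\subseteq V$, define
\[
f_Q(y)=\gamma\,w(y,Q),\qquad
S_Q=\{y:f_Q(y)\ge d_y/2\}.
\]
Apply Lemma~\ref{lem:conc} to the following functions.
\begin{itemize}
\item With $q=1$: the indicator of $V$, and $y\mapsto w_{xy}$ for each $x\in V$.
\item With $q=|Q|$, for each nonempty $Q\subseteq V$: the four functions that vanish outside $S_Q$ and on $S_Q$ are equal to
\[
1,\quad\frac{d_y}D,\quad\frac{w(y,S_Q)}D,\quad
\min\Big\{1,\frac{f_Q(y)}{2D}\Big\}.
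\]
\end{itemize}
None of these functions depends on $U$. Over all pieces, at most $6n(4n)^q$ tests have parameter $q$. The probability that any test fails is at most
\[
\sum_{q\ge1}12n(4ne^{-L})^q\le\frac14 .
\]
Fix an outcome $U$ for which all tests hold. Since $\sigma\le\varepsilon D$, we get \eqref{eq:degree}. Since $\sigma\le\varepsilon|V|$, we also get $U(V)\le(1+2\varepsilon)|V|$.

\step{Step 2: Describe a violating cut by a sample.}
Suppose that $A$ violates \eqref{eq:Gcut}. Put $a=U(A)>0$ and
\[
f(y)=\sum_{x\in A}U_xw_{xy}\le\hat d_y\le2D .
\]
Include each $x\in A$ in a set $Q$ independently, with probability $U_x/\gamma$. Then $f_Q(y)$ is a sum of independent variables in $[0,\gamma]$, with mean $f(y)$. By Bernstein's inequality,
\[
\Pr\big(|f_Q(y)-f(y)|>\varepsilon D\big)\le2e^{-\varepsilon^2D/(5\gamma)}=2e^{-L/5}.
\]
Also $|Q|\le2a/\gamma$ with probability at least $1/2$. There is therefore a set $Q$ with
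\begin{equation}
\label{eq:finger}
|f_Q(y)-f(y)|\le\varepsilon D\ \ \forall y,\qquad
|Q|\sigma\le\frac{8a}{L^4}\le\varepsilon a .
\end{equation}
Fix such a set, and write $S=S_Q$.

\step{Step 3: Show that $S$ is close to $A$.}
Recall that $d_y\ge D/L$. By \eqref{eq:degree} and \eqref{eq:finger}, we have $f(y)\ge D/(4L)$ for $y\in S$, and $\hat d_y-f(y)\ge D/(4L)$ for $y\notin S$. On the other hand,
\begin{equation}
\label{eq:twoways}
G(\partial A)=\sum_{y\notin A}U_yf(y)=\sum_{y\in A}U_y\big(\hat d_y-f(y)\big).
\end{equation}
It follows that
\begin{equation}
\label{eq:close}
U(S\setminus A)+U(A\setminus S)\le\frac{8L}{D}G(\partial A)\le\frac{16a}{L^2}.
\end{equation}
In particular, $S$ is nonempty, and hence so is $Q$. The first test for $Q$ now gives $|S|=(1+O(L^{-2}))a$. Consequently, the right side of \eqref{eq:conc} is at most $3\varepsilon a$ in each of the four tests for $Q$.

\step{Step 4: Compare the two cuts.}
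Write $\approx$ for equality up to $O(Da/L^2)$. The functions $d$, $\hat d$, $f$, $f_Q$ and $w(\cdot,S)$ are all at most $2D$. By \eqref{eq:close}, we may therefore exchange $A$ and $S$ in any $U$-weighted sum of these functions. Using also \eqref{eq:degree}, \eqref{eq:finger} and the tests, we obtain
\[
\sum_{y\in A}U_y\hat d_y\approx\sum_{y\in S}U_yd_y\approx\sum_{y\in S}d_y
\]
and
\begin{align*}
\sum_{y\in A}U_yf(y)
&\approx\sum_{y\in S}U_yf_Q(y)\approx\sum_{y\in S}f_Q(y)\\
&\approx\sum_{y\in S}f(y)=\sum_{x\in A}U_xw(x,S)\\
&\approx\sum_{x\in S}U_xw(x,S)\approx\sum_{x\in S}w(x,S).
\end{align*}
Subtracting and using \eqref{eq:twoways} gives $G(\partial A)\approx w(\partial S)$.

We have $|V|\ge2a/(1+2\varepsilon)$, so both $S$ and $V\setminus S$ have at least $a/2$ elements. By \eqref{eq:expand},
\[
G(\partial A)\ge\frac{Da}{2L}-O\Big(\frac{Da}{L^2}\Big)>2\varepsilon Da
\]
when $C_0$ is large. This contradicts the choice of $A$.
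\eproof

\noindent{\bf Proof of Theorem~\ref{thm:sample}.}
Call the tiny entries and the light leftover entries \emph{discarded}. Their initial flow totals at most
\[
\frac m{32}+\frac{n\rho L^{17}}{K}\le\frac m{16}.
\]
By the martingale property, their final flow totals at most $m/4$ with probability at least $3/4$. This event and those of Lemmas~\ref{lem:few} and~\ref{lem:expand} occur together with probability at least $1/4$. Fix such an outcome.

Consider a piece of class $j$. Terminal $x$ has weighted degree $U_x\hat d_x$ in $G$, and we want it to have degree $U_xd_x$. Put
\[
\xi_x=\pm U_x(d_x-\hat d_x),
\]
with the plus sign for row terminals and the minus sign for column terminals. We have $r_x=(2^{j+1}/T)\,d_x$, so conservation at the hub shows that $\xi$ has total zero. If $U(A)\le U(V)/2$, then Lemma~\ref{lem:expand} gives
\[
|\xi(A)|\le2\varepsilon D\,U(A)\le G(\partial A).
\]
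Taking complements extends the bound $|\xi(A)|\le G(\partial A)$ to every $A$. By Proposition~\ref{prop:classic}(d), some $g$ with $|g|\le G$ routes $\xi$.

Give the entries of the piece the values $(2^{j+1}/T)(G+g)$. These values lie between $0$ and $2\rho^2Z_e$, and at each terminal $x$ they sum to $U_xr_x$. Give every other entry the final flow of its ordinary arc. The resulting matrix is doubly stochastic with scale $m$.

Finally, remove the discarded entries by Lemma~\ref{lem:drop}. The resulting matrix $Z'$ has scale at least $3m/4$ and satisfies $Z'\le2\rho^2Z$. Each of its nonzero light entries joins two of the terminals counted in Lemma~\ref{lem:few}.

One run of the process takes polynomial time. We can test an outcome by checking the two bounds above, on the discarded flow and on the number of terminals, and by solving one flow problem per piece. At most four runs are needed in expectation.
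\eproof

\section{Dynamic Asynchronous Decomposition}
\label{sec:dfs}

\subsection{Dynamic Frame Sizing with Setup Times}

We use the DFS rule of \cite{wu}. The system starts empty, and the first frame has length $T_1=1$. The packets that arrive in frame $f$ are served in frame $f+1$ by the schedule of Theorem~\ref{thm:main}. The length $T_{f+1}$ is the completion time of that schedule, including all setups. If no packet arrived, then $T_{f+1}=1$.

Let $S_f$ be the largest line sum of the arrivals in frame $f$, divided by $m$. Put $B=10\delta K$. From \eqref{eq:overhead}, $n/m\le K$ and $K\ge16$, we get
\begin{equation}
\label{eq:frame}
T_{f+1}\le S_f+B\ln(e+S_f).
\end{equation}

\subsection{Stability Analysis}

Assume that the numbers of arrivals are independent Poisson variables over slots and server pairs. The mean for the pair $(i,j)$ is $m\lambda_{ij}$ per slot. The arrivals are \emph{admissible} if the largest line sum $\bar\lambda$ of $(\lambda_{ij})$ is less than one.

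\begin{theorem}
\label{thm:dfs}
Under admissible Poisson arrivals, with $\eta=1-\bar\lambda$, every frame satisfies
\[
\E[T_f]\le\frac{4B}{\eta}\ln\frac{4B}{\eta}+\frac{12\ln(2n)}{m\eta^2}.
\]
\end{theorem}

\bproof
We bound the maximum by a sum of exponentials, as in \cite{wu}. Given $T_f$, each line sum is Poisson with mean at most $m\bar\lambda T_f$. Take $\theta=\eta/2$. Jensen's inequality and $e^\theta-1\le\theta(1+\theta)$ give
\begin{align*}
\E[S_f\mid T_f]
&\le\frac{\ln(2n)+m\bar\lambda T_f(e^\theta-1)}{\theta m}\\
&\le\Big(1-\frac\eta2\Big)T_f+\frac{2\ln(2n)}{m\eta}.
\end{align*}
Apply $\ln y\le y/a+\ln a-1$ with $a=4B/\eta$ in \eqref{eq:frame}. This yields $T_{f+1}\le(1+\eta/4)S_f+B\ln(4B/\eta)$. Therefore
\[
\E[T_{f+1}]\le\Big(1-\frac\eta4\Big)\E[T_f]+B\ln\frac{4B}\eta+\frac{3\ln(2n)}{m\eta}.
\]
The claim follows by induction from $T_1=1$.
\eproof

The term of order $1/\eta^2$ does not involve $\delta$. Setup times enter the bound only at order $(1/\eta)\log(1/\eta)$.

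\section{Worst-Case Comparison}
\label{sec:lower}

In this section, we prove the remaining bounds in Table~\ref{tab:main}.

\subsection{Traffic Model}

Let $n\ge5$ and $k=\lfloor(n-1)/2\rfloor$. We use the matrix \eqref{eq:example} with $u=\delta nk^2$, so that $T^*=\delta nk^4$. If $n$ is even, one server has no traffic. A block of $k^2$ small entries that a permutation can meet only once is a classical obstruction \cite{marcus}. Here it is arranged so that the entry in use can be read off from the circuits at the two lines $s$ and $z$.

\subsection{Schemes Compared}

The first two parts of the next proposition are standard.

\begin{proposition}
\label{prop:restricted}
Every demand $W$ has
\begin{enumerate}
\item a server-matched schedule with overhead at most $n+\delta n^2$;
\item a rail-aligned schedule with overhead $O(\delta(1+n^2/m))$;
\item a synchronized schedule with at most $2(1+n^2/m)\ln T^*+1$ stages, whose overhead is at most $\delta$ times the number of stages.
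\end{enumerate}
\end{proposition}

\bproof
\emph{(i)} The matrix $(\lceil W_{ij}/m\rceil)$ has line sums at most $T^*+n$. Pad it to that scale and apply Proposition~\ref{prop:classic}(a). Run each permutation on all $m$ NICs.

\emph{(ii)} Pad $W$ to scale $\Delta$ and decompose it. With setups included, this gives a schedule of length at most $\Delta+\delta n^2$ for one NIC per server. Cut it into $m$ nearly equal parts and run part $\ell$ on the NICs of index $\ell$. Each part needs at most one extra setup.

\emph{(iii)} Pad $W$ to scale $mT^*$, and put $K_0=1+n^2/m$. Suppose that the remaining matrix $X$ has scale $mT$, and let $\tau=\max\{1,\lfloor T/K_0\rfloor\}$. We claim that $\tau Y\le X$ for some integer doubly stochastic $Y$ with scale $m$.

For $\tau=1$, this follows from Proposition~\ref{prop:classic}(a). Otherwise, round the entries of $X$ down to multiples of $\tau$. By Lemma~\ref{lem:drop}, the result dominates a doubly stochastic matrix with scale at least $mT-n^2\tau\ge m\tau$. Normalize that matrix to scale $m$. Its entries are then at most $\lfloor X_e/\tau\rfloor$, and Proposition~\ref{prop:classic}(c) gives $Y$.

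Run $Y$ for $\tau$ slots after a setup, and repeat. Since $\tau\ge T/(2K_0)$, the bound on the number of stages follows.
\eproof

\subsection{Lower Bounds}

\begin{theorem}
\label{thm:lower}
For the matrix above, the overhead $H$ of every schedule satisfies
\[
H\ge\delta\max\Big\{1,\frac{k^2}{2m^2}\Big\}.
\]
Moreover, $H\ge\delta k^2/(2m)$ for a rail-aligned schedule, $H\ge\delta k^2/m$ for a synchronized schedule, and $H\ge\delta k^2/2$ for a server-matched schedule.
\end{theorem}

\bproof
Nothing is sent in the first $\delta$ slots, so $H\ge\delta$. We may assume that $H<\delta k^2$, since otherwise all the claims hold.

Each nonzero line has $m(T^*+H)$ NIC-slots available, and $mT^*$ of them carry packets. Every circuit that carries a packet wastes $\delta$ NIC-slots at each end. Let $J$ be the number of such circuits at row $s$ and column $z$ together. Then
\begin{equation}
\label{eq:J}
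\delta J\le2mH .
\end{equation}

Call a slot \emph{saturated} if every NIC of the $2k+1$ active servers sends a packet in it. At most $nmH<mu$ slots are not saturated. We need slightly more, namely that every pair $(a_i,b_j)$ is served in some saturated slot.

Let $Y$ count the packets sent in a slot. If the slot is saturated, then all active lines of $Y$ have sum $m$. Comparing row $a_i$ with column $c_i$, and column $b_j$ with row $r_j$, gives
\begin{equation}
\label{eq:forced}
\begin{aligned}
\sum_jY(a_i,b_j)&=Y(s,c_i),\\
\sum_iY(a_i,b_j)&=Y(r_j,z).
\end{aligned}
\end{equation}
In an arbitrary slot, the same comparison shows that $\sum_{i,j}Y(a_i,b_j)$ is at most $m$ plus the number of receiving NICs at the columns $c_i$ that get no packet. Summed over the slots that are not saturated, this is at most $m\cdot nmH+kmH$. The case $m\le k^2$ of the theorem thus calls for a larger constant multiple of the volume than $mu$ provides when $m$ is large, and we handle the dependence on $m$ as follows.

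If $m>k^2$, the first three claims already follow from $H\ge\delta$. If $m\le k^2$, we may assume for these three claims that $H<\delta k^2/m$. At most $nmH<u$ slots are then not saturated. A pair receives at most $m$ packets per slot and needs $mu$ packets, so every pair $(a_i,b_j)$ is served in a saturated slot. We use this in cases (i) to (iii).

\emph{(i) Unrestricted schedules.}
By \eqref{eq:forced}, for every $(i,j)$ there are circuits $s\to c_i$ and $r_j\to z$ that carry packets in the same slot. Charge $(i,j)$ to the one that starts later, breaking ties arbitrarily. When a circuit starts at one of the lines $s$ and $z$, at most $m$ circuits are reserved at the other. Each circuit is therefore charged at most $m$ times. Hence $J\ge k^2/m$, and \eqref{eq:J} gives the claim.

\emph{(ii) Rail-aligned schedules.}
In a saturated slot, the NICs of each index realize a permutation, so \eqref{eq:forced} holds separately for each index. The two circuits in (i) can then be chosen with the same index. Each circuit is charged at most once, and $J\ge k^2$.

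\emph{(iii) Synchronized schedules.}
All saturated slots of a stage have the same matrix $Y$. By \eqref{eq:forced}, it serves at most $m$ pairs $(a_i,b_j)$. At least $k^2/m$ stages thus contain a saturated slot, and each begins with $\delta$ slots in which nothing is sent.

\emph{(iv) Server-matched schedules.}
Here we use only $H<\delta k^2$. Call a slot \emph{good} if every active line carries at least one packet in it. A line is silent in at most $H$ slots. If no active row is silent, then the matching property shows that no active column is silent either. So at most $nH<u$ slots are not good, and every pair $(a_i,b_j)$ is served in a good slot.

The support of $Y$ in a good slot is a permutation. By \eqref{eq:forced} for that permutation, if the slot serves $(a_i,b_j)$, then $s$ sends only to $c_i$ and $z$ receives only from $r_j$. Choose one such slot for each pair, and list them in time order. Between two consecutive chosen slots, the partner of $s$ or of $z$ changes. Counting the first partner of each, the two lines have at least $k^2$ maximal periods of service to a single partner.

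Consider one of these lines and the first slot $t$ in which it carries a packet in such a period. We claim that the line has lost at least $m\delta$ NIC-slots per period, or else has lost them by alternating among circuits held in parallel. To make this precise, choose the slots above with more care. Call a slot $t$ \emph{steady} if it is good and each of $s$ and $z$ carries $m$ packets in it. At most $(n+2m)H$ slots are not steady. If $m\le n$, this number is at most $3nH$, which is less than $u$ when $H<\delta k^2/3$.

For general $m$, it is simpler to count packets. For the pair $(i,j)$, let $h_{ij}$ be the smallest number of NICs at $s$ and $z$ together that carry no packet, over the good slots serving that pair. Choose a slot that attains it. Assume that $H<\delta k^2/2$, since otherwise we are done. Each pair is then served in more than $u/2$ good slots, and different pairs use different good slots. Hence $(u/2)\sum_{i,j}h_{ij}\le2mH$, and
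\[
\sum_{i,j}h_{ij}\le\frac{4mH}{u}<\frac{2m}{n}.
\]
A circuit that carries packets in two chosen slots, with a different partner served at its line in a chosen slot between them, is idle throughout that intermediate slot. It is therefore counted in the $h_{ij}$ of the chosen slot just before its reuse. When the partner of a line changes between consecutive chosen slots, the number of circuits not seen in any earlier chosen slot is thus at least $m$ minus the values of $h$ at these two slots. The first chosen slot contributes at least $2m$ minus its value of $h$. Summing gives
\[
J\ge m(k^2+1)-2\sum_{i,j}h_{ij}\ge mk^2 ,
\]
because $n\ge5$. By \eqref{eq:J}, $H\ge\delta k^2/2$.
\eproof

\section{Conclusion}
\label{sec:conclusion}

We have determined the worst-case setup overhead of all-to-all communication in a two-tier fabric, up to polylogarithmic factors, under free intra-server forwarding and direct inter-server delivery. Matching whole servers costs on the order of $n^2$ setup times. Treating the NICs as $m$ parallel switches reduces this to $1+n^2/m$. Letting individual NICs exchange partners across the crossbar reduces it to $1+n^2/m^2$, and no schedule does better. In particular, when a server has at least as many NICs as there are servers, every traffic matrix can be delivered within polylogarithmically many setup times of the bandwidth bound.

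Several questions remain open. The factor $\log^{46}n$ should be reduced, and we do not know whether the factor $\log T^*$ is necessary. Our lower bounds use a large traffic volume, so the optimal overhead at a given smaller volume is not settled here. Limited intra-server bandwidth and NICs of unequal rates are further directions.

\end{document}
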